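\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ao}{\mathcal{A}_{obs}(p)}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Limits of Recurrent Neural ODEs of Bounded Width:\\ A Converse to the Polynomial Embedding}
\author{Claude}
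\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent neural ODEs (ODE-RNNs and ODE-LSTMs) with a finite input set embed into polynomial systems, so their observation algebras have finite transcendence degree. This condition is not sufficient for realizability. We show that it is necessary and sufficient for an analytic input-output map to be a limit, with all derivatives, of networks of bounded width. For limits without derivatives, the exact condition is that the rank $r$ of analytic realization theory be finite, and the least width of the ODE-RNNs lies between $r$ and $2r+20$. For maps of finite rank, the width needed to approximate $k$ derivatives is comparable to their transcendence degree, and grows like $k^\kappa$ for an integer $0\le\kappa\le r$. Along the way we prove that $d+19$ neurons with constant weights approximate any $d$-dimensional Lipschitz system to any accuracy, for inputs with a bounded number of switches on a finite horizon.
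\end{abstract}

\section*{Introduction}

ODE-RNNs and ODE-LSTMs are continuous-time versions of recurrent and Long Short-Term Memory networks. Training one of them is an identification problem for a nonlinear control system. Realization theory asks which input-output (i-o) maps can be obtained in this way, and with how many neurons.

For linear systems the Hankel rank answers both questions. Gonzalez, Defourneau, Hajri and Petreczky \cite{GDHP}, extending \cite{DP}, proposed a substitute for networks. They embed each network into a polynomial system, and deduce that the observation algebra $\Ao$ of its i-o map $p$ satisfies
\begin{equation}\label{cond}
\trdeg\Ao<\infty .
\end{equation}
Condition \eqref{cond} does not imply realizability (Example~\ref{ex:sinc}). We ask what it does characterize, and whether the transcendence degree counts neurons in any sense.

A learning algorithm fixes the width of a network and lets the weights vary. The maps it can fit to arbitrary accuracy form the \emph{closure} of the set of i-o maps of that width, and it is this closure that \eqref{cond} describes. As in \cite{GDHP}, we consider systems
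\begin{equation}\label{sys}
\dot x(t)=f(x(t),u(t)),\qquad y(t)=g(x(t)),\qquad x(0)=x_0,
\end{equation}
whose inputs are piecewise constant with values in a set $U\subset\R^m$ of $K<\infty$ letters. We take the output to be scalar. For a causal analytic i-o map $p$ we prove the following.
\begin{itemize}
\item The map $p$ is a limit, with all derivatives, of networks of bounded width if and only if \eqref{cond} holds.
\item It is a uniform limit of networks of bounded width if and only if its rank is finite. The least width of the ODE-RNNs lies between $\rk p$ and $2\rk p+20$.
\item If the rank is finite, the least width needed to approximate the derivatives of $p$ up to order $k$ equals their transcendence degree, up to a factor independent of $k$.
\end{itemize}
Values converge uniformly over inputs of bounded duration and bounded number of switches, and derivatives converge uniformly along each input (Definition~\ref{def:conv}). Thus the analytic and the algebraic realization theories, which \cite{GDHP} compares, both give exact answers for networks, for two different notions of convergence.

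\medskip
\textbf{Related work:} The closest results are the necessary conditions of \cite{DP,GDHP}, which concern exact realizations. Rank conditions for analytic systems go back to \cite{Jak}, and algebraic conditions for polynomial and rational systems to \cite{Bar,WS,NvS}. Without inputs, the link between algebraic differential equations and polynomial ODEs is the local theorem of Shannon, in the corrected form of \cite{LR}. Our approximations must also pass through the singularities of such equations.

Continuous-time recurrent networks are known to approximate control systems \cite{Son,FN,HR} and fading-memory filters \cite{AOR}, and matching output derivatives is the basis of the learning method of \cite{HRS}. These approximation theorems let the width grow with the accuracy. Bounded width has been obtained by using time-varying weights \cite{TG}, unbounded depth \cite{SHLK}, or, for static functions, unbounded running time \cite{BCW,AHB}. Here the weights are constant, their number is fixed, and the network runs in real time. Formulas and ODEs of fixed size that approximate every continuous function of time are due to Boshernitzan \cite{Bos} and to Bournez and Pouly \cite{BP}. Our Lemma~\ref{lem:gen} is a variant of Boshernitzan's formula. Yarotsky \cite{Yar} showed that feedforward networks of fixed size are universal for some elementary activations, but not for the usual sigmoids. We know of no earlier characterization of the limits of recurrent networks of bounded width.

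\section{Preliminaries}

\subsection{Networks and their polynomial embeddings}

Following \cite{GDHP}, let $\mathcal C^\omega_1(\R)$ be the set of analytic $\sigma:\R\to\R$ with $\sigma'=P(\sigma)$ for some polynomial $P$. We fix a Lipschitz, non-affine $\sigma\in\mathcal C^\omega_1(\R)$, for instance $\tanh$ or the logistic function. Then $P$ is not constant and $P(\sigma)$ is bounded. Hence $\sigma$ and all its derivatives are bounded, and none of them is a polynomial. We fix a point $\beta_0$ at which none of them vanishes.

An \emph{ODE-RNN of width $n$} is a system
\[
\dot x=\vec\sigma(Ax+Bu),\qquad y=Cx,\qquad x(0)=x_0\in\R^n,
\]
where $\vec\sigma$ acts coordinatewise. The variables $S_{i,\alpha}=\sigma((Ax+B\alpha)_i)$, $\alpha\in U$, satisfy
\begin{equation}\label{emb}
\dot S_{i,\alpha}=P(S_{i,\alpha})\sum_jA_{ij}S_{j,u},\qquad \dot y=\sum_jC_jS_{j,u}.
\end{equation}
This is the embedding of \cite{DP,GDHP}, with $y$ kept in place of $x$. It has dimension $Kn+1$.

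An \emph{ODE-LSTM of width $n$}, with Lipschitz activations $\sigma_1,\dots,\sigma_5\in\mathcal C^\omega_1(\R)$, has a state $(x,z)\in\R^{2n}$, a linear output, and dynamics
\[
\dot x=\mathfrak U^0x+g^2\odot x+g^3\odot g^1,\qquad \dot z=g^4,\qquad
g^i=\vec\sigma_i\big(\mathfrak U^i(z\odot\vec\sigma_5(x))+\mathfrak W^iu+b^i\big),
\]
where $\odot$ is the coordinatewise product. We only consider ODE-LSTMs whose solutions exist for all $t\ge0$, which is automatic for bounded activations. By \cite{GDHP}, such a system has a polynomial embedding of dimension $(4K+3)n$, with degree bounded in terms of the activations.

\subsection{The transcendence degree and the rank of an i-o map}

Let $\W$ be the set of piecewise constant inputs of finite duration, with concatenation written $uv$. For a word $a\in U^l$ and $\bt\in[0,\infty)^l$, let $a[\bt]$ be the input that takes the value $a_1$ for time $t_1$, then $a_2$ for time $t_2$, and so on. We write $T_u$ for the duration of $u$ and $u_{|t}$ for its truncation at time $t\le T_u$. Let $\W_\ell$ be the set of inputs with at most $\ell$ pieces and duration at most $\ell$.

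We identify a causal i-o map with the function on $\W$ that gives the output at time $T_u$. Such a function $q$ is \emph{analytic} if each $\bt\mapsto q(a[\bt])$ extends analytically to a neighborhood of $[0,\infty)^l$. These functions form an integral domain $\mathcal A$, with derivations
\[
D_\alpha q(u)=\frac{d}{ds}\Big|_{s=0}q(u\,\alpha[s]),\qquad\alpha\in U.
\]
For a word $w$ of length $|w|=k$, put $D_w=D_{w_1}\cdots D_{w_k}$. If \eqref{sys} realizes $p$, then $D_wp(u)$ is an iterated Lie derivative of $g$, evaluated at the state reached by $u$.

Let $p\in\mathcal A$. The \emph{observation algebra} $\Ao$ is the $\R$-algebra generated by all $D_wp$. Let $\Q$ be its field of fractions, let $\Q_k$ be the subfield generated over $\R$ by the $D_wp$ with $|w|\le k$, and put
\[
\tau_k(p)=\trdeg\Q_k,\qquad\text{so that}\quad \trdeg\Ao=\sup_k\tau_k(p).
\]

For $a\in U^l$ and $\bt\in(0,\infty)^l$, let $\mathcal E(a,\bt)\subset\R^l$ be the span of the gradients at $\bt$ of the functions $p(a[\cdot]v)$, $v\in\W$. As in \cite{Jak}, the \emph{rank} of $p$ is
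\[
\rk p=\sup_{a,\bt}\ \dim\mathcal E(a,\bt).
\]
We use two properties of these spaces.
\begin{itemize}
\item[(R1)] $\mathcal E(a,\bt)$ contains the gradient of $q(a[\cdot]v)$ for all $q\in\Ao$ and $v\in\W$. To see this, differentiate the gradient of $p(a[\cdot]v\,w[\bs])$ with respect to $\bs$, and use the Leibniz rule.
\item[(R2)] $\mathcal E(a,\bt)$ is spanned by the gradients of the functions $D_wp(a[\cdot])$. Indeed, if $\xi$ is orthogonal to them, then $\bs\mapsto\xi\cdot\nabla_\bt\, p(a[\bt]b[\bs])$ has zero Taylor series for every word $b$.
\end{itemize}
Functions with independent gradients are algebraically independent, so (R2) gives $\rk p\le\trdeg\Ao$. If $p$ is not constant, then $\rk p\ge1$ and $\tau_0(p)=1$.

\subsection{Results used without proof}

\begin{itemize}
\item[(F1)] If $\varphi:\R\to\R$ is continuous and not a polynomial, the functions $\varphi(\lambda\cdot v+\beta)$ span a dense subspace of the continuous functions on any compact subset of $\R^d$ \cite{LLPS}.
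\item[(F2)] The ring of germs of real-analytic functions along a compact semianalytic subset of $\R^N$ is Noetherian \cite{Fri}.
\item[(F3)] If $\varphi$ is a continuous subanalytic function on a compact subanalytic set, then $|\varphi|\ge c\min\{1,\dist(\cdot,\varphi^{-1}(0))\}^M$ for some $c,M>0$ (\L{}ojasiewicz's inequality \cite{BM}).
\end{itemize}
We also use the dimension theory of bounded subanalytic sets \cite{BM,DM}, including the formula for the dimension of fibers and the inequality $\dim(\overline Z\setminus Z)<\dim Z$.

\section{Approximate realization theory of dynamical neural networks}

\subsection{Limits of ODE-RNNs}

\begin{definition}\label{def:conv}
Let $0\le k\le\infty$. A sequence $p_j\in\mathcal A$ \emph{converges to $p$ to order $k$} if
\begin{itemize}
\item $p_j\to p$ uniformly on every $\W_\ell$, and
\item for every $u\in\W$ and every word $w$ with $|w|\le k$, we have $D_wp_j(u_{|t})\to D_wp(u_{|t})$ uniformly in $t\in[0,T_u]$.
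\end{itemize}
We denote by $n_k(p)$ the least $n$ such that $p$ is a limit to order $k$ of i-o maps of ODE-RNNs of width at most $n$. If there is no such $n$, we put $n_k(p)=\infty$.
\end{definition}

We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants independent of $k$.

\begin{theorem}\label{thm:main}
Let $p\in\mathcal A$ be non-constant, and let $r=\rk p\le\infty$.
\begin{enumerate}
\item $n_\infty(p)<\infty$ if and only if $\trdeg\Ao<\infty$.
\item $r\le n_0(p)\le 2r+20$.
\item If $r<\infty$, there is an integer $\kappa\in\{0,\dots,r\}$ such that, for $0\le k<\infty$,
\[
n_k(p)\asymp\tau_k(p)\asymp(k+1)^\kappa .
\]
\end{enumerate}
\end{theorem}

The constants in the third statement may depend on $p$, $U$ and $\sigma$. The two classes of limits and the exponent $\kappa$ do not depend on $\sigma$. The proof occupies Subsections \ref{sec:lower}--\ref{sec:upper}. It relies on the next result, which is proved in Subsection~\ref{sec:lip} and needs no analyticity.

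\begin{theorem}\label{thm:lip}
Let $p$ be the i-o map of a system \eqref{sys} on $\R^d$ in which $g$ and all $f(\cdot,\alpha)$ are Lipschitz. Let $\ell\ge1$ and $\eps>0$.
\begin{itemize}
\item[(a)] Some ODE-RNN of width at most $d+19$ approximates $p$ within $\eps$ on $\W_\ell$.
\item[(b)] Some ODE-RNN of width at most $d+13K+19$ approximates $p$ within $\eps$ on all inputs of duration at most $\ell$, whatever their number of switches.
\end{itemize}
\end{theorem}

A minimal linear system on $\R^d$ with $U=\{0,1\}$ has rank $d$. So, by Theorem~\ref{thm:main}, the bound in (a) is optimal up to the additive constant.

\subsection{ODE-LSTMs and systems without inputs}

The following consequences are proved in Subsection~\ref{sec:cor}.

\begin{corollary}\label{cor:lstm}
Fix activations $\sigma_1,\dots,\sigma_5$ with $\sigma_4$ non-affine and $\sigma_5\not\equiv0$. Then Theorem~\ref{thm:main} holds for ODE-LSTMs with these activations, with $r/2$ as the lower bound in its second statement.
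\end{corollary}

When $K=1$, an i-o map is a function of time, and convergence to order $k$ is $C^k$ convergence on compact intervals. Recall that a function is \emph{differentially algebraic} if it satisfies a nontrivial polynomial differential equation with constant coefficients.

\begin{corollary}\label{cor:one}
An analytic function $y$ on $[0,\infty)$ is a $C^\infty$ limit on compact intervals of outputs of ODE-RNNs of bounded width if and only if it is differentially algebraic. If it is not, then $k\le n_k(y)\le k+22$ for every finite $k$.
\end{corollary}

\section{Proofs}

\subsection{Three auxiliary lemmas}

Let $f(v,\alpha)$ be a vector-valued function of $v\in\R^d$ and $\alpha\in U$. We say that $f$ has \emph{cost} at most $n$ if it is a limit, locally uniformly with all derivatives in $v$, of functions
\begin{equation}\label{ridge}
c_0+\sum_{i=1}^nc_i\,\sigma(\lambda_i(v,\alpha)),
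\end{equation}
where the $c_i$ are constant vectors and the $\lambda_i$ are affine in $(v,\alpha)$. Cost is subadditive. It does not increase when we substitute an affine map for $v$ or apply a linear map to the values.

A set $\V\subset\W$ is \emph{admissible} for a system if it is closed under truncation, its durations are bounded, and the solutions driven by its elements exist and stay in one compact set. The output $y$ and its Lie derivatives $D_wy$ are then functions on $\V$. The difference quotients in the next proof are classical, see \cite{LLPS}.

\begin{lemma}\label{lem:cost}
\begin{enumerate}
\item If $f$ is polynomial in $v$, its cost is bounded in terms of $d$, its degree, $U$ and $\sigma$. The vector of indicator functions of the $K$ letters has cost at most $K$.
\item Suppose that the components of $f$ are linear combinations of $1$, of $n_1$ affine functions of $(v,\alpha)$, of $n_2$ products of two of these functions, and of $n_3$ terms $\lambda\,\sigma'(\lambda')$ with $\lambda,\lambda'$ affine. Then $f$ has cost at most $n_1+n_2+2n_3$.
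\item Let $\dot v=f(v,u)$, $v(0)=v_0$, have an affine output $y$, let $f$ have cost at most $n$, and let $\V$ be admissible. For all $k<\infty$ and $\eps>0$, there is an ODE-RNN of width $n+2$ whose i-o map $q$ satisfies $|D_wq-D_wy|\le\eps$ on $\V$ for all $|w|\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Difference quotients of order $k$ in $\eps$ of $\sigma(\beta+b\cdot\alpha+\eps\lambda\cdot v)$ show that $(\lambda\cdot v)^k\sigma^{(k)}(\beta+b\cdot\alpha)$ has cost at most $k+1$. The powers $(\lambda\cdot v)^k$ span the forms of degree $k$. The functions $\alpha\mapsto\sigma^{(k)}(\beta+b\cdot\alpha)$ span $\R^U$, because their derivatives in $b$ at $(\beta,b)=(\beta_0,0)$ are nonzero multiples of all the monomials in $\alpha$. Both claims follow by choosing bases.

(2) Put $s_\eps(\lambda)=\sigma(\beta_0+\eps\lambda)-\sigma(\beta_0)$. As $\eps\to0$,
\[
\frac{s_\eps(\lambda)}{\eps\sigma'(\beta_0)}\to\lambda,\qquad
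\frac{s_\eps(\lambda+\lambda')-s_\eps(\lambda)-s_\eps(\lambda')}{\eps^2\sigma''(\beta_0)}\to\lambda\lambda',\qquad
\frac{\sigma(\lambda'+\eps\lambda)-\sigma(\lambda')}{\eps}\to\lambda\sigma'(\lambda').
\]
Each product needs only one term beyond those used for its factors.

(3) When $f$ is replaced by its approximations, the trajectories converge uniformly on $\V$ by Gronwall's inequality, and so do the Lie derivatives of the output. We may therefore assume that $f$ has the form \eqref{ridge}. Take $x(0)=(0,\dots,0,1)\in\R^{n+2}$ and
\[
\dot x_{n+1}=\dot x_{n+2}=\sigma\big(\beta_0(x_{n+2}-x_{n+1})\big).
\]
Then $x_{n+2}-x_{n+1}\equiv1$, so constants can be written as linear functions of $x$. Put
\[
v=v_0+\frac{c_0x_{n+1}}{\sigma(\beta_0)}+\sum_{i\le n}c_ix_i,\qquad \dot x_i=\sigma(\lambda_i(v,u))\quad(i\le n).
\]
This is an ODE-RNN in which $\dot v=f(v,u)$ and $y$ is linear in $x$.
\end{proof}

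The second lemma is the usual averaging estimate.

\begin{lemma}\label{lem:avg}
Let $F_i(v,\nu)$ be finitely many Lipschitz maps, and let $v^\phi$ solve $\dot v=\sum_i\phi_i(t)F_i(v,\nu(t))$, $v(0)=v_0$, on $[0,T]$. For each $M$ there is $M'$ such that
\[
\sup_t|v^\phi-v^{\tilde\phi}|\le M'\sup_t\Big|\int_0^t(\phi-\tilde\phi)\Big|
\]
whenever $\phi$, $\tilde\phi$, $\nu$ and the total variation of $\nu$ are bounded by $M$.
\end{lemma}

\begin{proof}
The solutions are uniformly bounded and Lipschitz in $t$. So the functions $F_i(v^\phi,\nu)$ have uniformly bounded size and variation. In
\[
v^\phi-v^{\tilde\phi}=\sum_i\int_0^t(\phi_i-\tilde\phi_i)F_i(v^\phi,\nu)+\sum_i\int_0^t\tilde\phi_i\big(F_i(v^\phi,\nu)-F_i(v^{\tilde\phi},\nu)\big),
\]
integrate the first sum by parts and apply Gronwall's inequality.
\end{proof}

The third lemma uses Boshernitzan's idea \cite{Bos} of sampling an exponentially accelerating oscillation by narrow periodic pulses.

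\begin{lemma}\label{lem:gen}
Every continuous $\varphi:[0,T]\to\C$ is a uniform limit of components $G$ of solutions of
\begin{equation}\label{gen}
\dot\xi_1=-\omega\xi_2,\quad\dot\xi_2=\omega\xi_1,\quad\dot\xi_3=\xi_3/h,\quad
\dot E=(\Lambda\omega\xi_2+\mathrm i\xi_3/h)E,\quad\dot G=E,
\end{equation}
where $\xi\in\R^3$ and $E,G\in\C$, for suitable real parameters $\omega,h,\Lambda$ and initial states.
\end{lemma}

\begin{proof}
Let $\delta>0$. Choose $N$ such that $\varphi$ oscillates by at most $\delta$ on intervals of length $h=T/N$, and put $\omega=2\pi/h$. For any real $c,\Theta$, the system has a solution with $G(0)=\varphi(0)$ and
\[
E(t)=c\exp\big(-\Lambda\cos\omega t+\mathrm i\Theta e^{t/h}\big).
\]
Put $G_0=\varphi(0)$ and $G_j=G_{j-1}+\delta\theta_j$, where $\theta_j$ is a unit vector pointing from $G_{j-1}$ towards $\varphi(jh)$ (any unit vector if these points coincide). By induction, $|G_j-\varphi(jh)|\le\delta$.

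The numbers $e^{j-1/2}$, $1\le j\le N$, are linearly independent over $\mathbb Q$. By Kronecker's theorem, some $\Theta$ satisfies $|\exp(\mathrm i\Theta e^{j-1/2})-\theta_j|<1/N$ for all $j$. Choose $c>0$ so that $\int_0^h|E|=\delta$. As $\Lambda\to\infty$, the mass of $|E|$ concentrates at the times $(j-\frac12)h$. For large $\Lambda$, the increment of $G$ on the $j$-th interval is therefore within $\delta/N$ of $\delta\theta_j$. Hence $|G(jh)-\varphi(jh)|\le2\delta$ for all $j$, and $|G-\varphi|\le4\delta$ on $[0,T]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lip}}\label{sec:lip}

We store the state in the amplitudes of linear oscillators. A single register reads and modifies all of them, under the control of two signals generated by \eqref{gen}.

Put $T=\ell$, and extend all inputs to $[0,T]$ by their last value. We replace the system by a chain of approximations. Each one is made after the previous ones have been fixed, and changes the output by an arbitrarily small amount, uniformly over the inputs considered. We start with (a).

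\emph{Step 1: a single ridge function.} Call the state $z$. The trajectories stay in a ball, so we may approximate $g$ by a smooth function and then cut off the vector fields outside a larger ball. This gives equations $(\dot z,\dot y)=F_u(z)$ with each $F_\alpha$ bounded and Lipschitz. Choose $b\in\R^m$ such that $\alpha\mapsto b\cdot\alpha$ is injective on $U$. With $\nu=b\cdot u$ we can write
\begin{equation}\label{start}
(\dot z,\dot y)=F(z,\nu),
\end{equation}
where $F$ is Lipschitz. The size and the variation of $\nu$ are uniformly bounded on $\W_\ell$.

Append to $z$ one or two constant coordinates equal to $1$, so that $z\in\R^{2d'}=\C^{d'}$ with $2d'\le d+2$. By (F1) and Gronwall's inequality, we may replace $F$ by
\[
\frac1N\sum_{i=1}^Nc^i\,\sigma'(\lambda^i\cdot z+\mu^i\cdot\nu).
\]
Here the appended coordinates supply the biases, and the $c^i$ vanish in those coordinates. Let $(c(t),\lambda(t),\mu(t))$ be a step function that cycles rapidly through the $N$ triples $(c^i,\lambda^i,\mu^i)$, spending equal time on each. By Lemma~\ref{lem:avg}, we may pass to
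\begin{equation}\label{one}
(\dot z,\dot y)=c(t)\,\sigma'\big(\lambda(t)\cdot z+\mu(t)\cdot\nu\big).
\end{equation}

\emph{Step 2: the register.} Consider
\begin{equation}\label{reg}
(\dot z,\dot y)=c(t)\,\sigma'(\rho),\qquad\dot\rho=R(\theta-\rho),\qquad\theta=\lambda(t)\cdot z+\mu(t)\cdot\nu,
\end{equation}
with $\rho(0)=0$. Since $\sigma'$ is bounded, the size and the variation of $\theta$ are bounded independently of $R$ and of the input. Solving the equation for $\rho$ gives $\|\rho-\theta\|_{L^1}\le(|\theta(0)|+\operatorname{Var}\theta)/R$. By Gronwall's inequality, \eqref{reg} approximates \eqref{one} for large $R$.

\emph{Step 3: two control signals.} Write $c=(c_1,\dots,c_{d'},c_y)\in\C^{d'}\times\R$ and $\lambda=(\lambda_1,\dots,\lambda_{d'})\in\C^{d'}$, so that $\lambda\cdot z=\re\sum_k\bar\lambda_kz_k$. For $\Omega>0$, define the real signals
\[
g_1=\mu+2\re\sum_{k=1}^{d'}\lambda_ke^{\mathrm ik\Omega t},\qquad g_2=c_y+2\re\sum_{k=1}^{d'}c_ke^{\mathrm ik\Omega t}.
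\]
Consider, with the initial state of \eqref{reg},
\begin{equation}\label{osc}
\dot Z_k=\mathrm ik\Omega Z_k+g_2\sigma'(\rho),\quad\dot y=g_2\sigma'(\rho),\quad\dot\rho=R(g_1\chi-\rho),\quad\chi=\nu+\re\sum_kZ_k .
\end{equation}
In the variables $z_k=e^{-\mathrm ik\Omega t}Z_k$, this is \eqref{reg} with the coefficients $c_k,c_y,\mu,\bar\lambda_k$ replaced by
\[
g_2e^{-\mathrm ik\Omega t},\qquad g_2,\qquad g_1,\qquad g_1e^{\mathrm ik\Omega t}.
\]
Each new coefficient differs from the old one by a finite sum of fixed step functions multiplied by $e^{\mathrm ij\Omega t}$ with $j\ne0$. The primitives of these differences are $O(1/\Omega)$. By Lemma~\ref{lem:avg}, we may pass to \eqref{osc} for large $\Omega$.

\emph{Step 4: generating the signals.} By Lemma~\ref{lem:avg}, we may replace $g_1+\mathrm ig_2$ by a continuous function with the same bound that is close in $L^1$. By Lemma~\ref{lem:gen}, we may then replace it by the component $G$ of \eqref{gen}. Together, \eqref{gen} and \eqref{osc} form a time-invariant system, whose solutions are uniformly bounded on $[0,T]$. Its right-hand side uses
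\begin{itemize}
\item the $2d'+8$ affine functions $\re Z_k$, $\im Z_k$, $\xi_1$, $\xi_2$, $\xi_3$, $\re E$, $\im E$, $\re G$, $\chi$, $\rho$;
\item five products, namely $\chi\re G$ and the products of $\xi_2,\xi_3$ with $\re E,\im E$;
\item the term $(\im G)\,\sigma'(\rho)$.
\end{itemize}
By Lemma~\ref{lem:cost}(2), its cost is at most $2d'+15\le d+17$. Lemma~\ref{lem:cost}(3) now proves (a).

For (b), use instead the signals $\nu=(\nu_\alpha)_{\alpha\in U}$ defined by $\dot\nu_\alpha=R_0(\mathbf 1_{u=\alpha}-\nu_\alpha)$, $\nu_\alpha(0)=0$. They take values in $[0,1]$ and satisfy $|\int_0^t(\nu_\alpha-\mathbf 1_{u=\alpha})|\le1/R_0$. By Lemma~\ref{lem:avg}, for large $R_0$ we may pass to \eqref{start} with $F=\sum_\alpha\nu_\alpha F_\alpha$. The variation of $\nu_\alpha$ is at most $R_0T$ for every input, so Steps 1 and 2 apply.

In Step 3, omit $\mu$ from $g_1$ and $\nu$ from $\chi$, and keep the term $R\sum_\alpha\mu_\alpha(t)\nu_\alpha$ in $\dot\rho$. In Step 4, generate each $\mu_\alpha$ by its own copy of \eqref{gen}. Each letter adds a cost of $9$ for that copy and $3$ for $\mu_\alpha$, $\nu_\alpha$ and their product. The indicator functions cost $K$. The total increase is $13K$. \qed

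\subsection{Proof of Theorem \ref{thm:main}: lower bounds}\label{sec:lower}

\begin{lemma}\label{lem:lower}
Let $p_j\to p$ to order $k<\infty$.
\begin{enumerate}
\item If the $p_j$ are realized by analytic systems of dimension at most $N$, then $\rk p\le N$.
\item If they are realized by polynomial systems of dimension at most $N$ and of bounded degree, then $\tau_k(p)\le N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose that $\rk p>N$. Then some map $\Psi(\bt)=(p(a[\bt]v_i))_{i=0}^N$ has a smooth right inverse $\iota$ on a closed ball of $\R^{N+1}$. Define $\Psi_j$ in the same way from $p_j$. The maps $\Psi_j\circ\iota$ converge uniformly to the identity. By Brouwer's theorem, their images eventually contain a ball. But $\Psi_j(\bt)$ is a smooth function of the state reached by $a[\bt]$, which has at most $N$ coordinates. So these images have measure zero, a contradiction.

(2) Fix words $w_0,\dots,w_N$ of length at most $k$. The $D_{w_i}p_j$ are polynomials in the state, of degree at most some $M$ independent of $j$. Choose $M'$ with
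\[
\binom{M'+N+1}{N+1}>\binom{MM'+N}{N}.
\]
By linear algebra, there is a polynomial $R_j$ of degree at most $M'$, with coefficient vector of norm one, such that $R_j(D_{w_0}p_j,\dots,D_{w_N}p_j)=0$. A subsequence of the $R_j$ converges to some $R\ne0$. Passing to the limit at each $u\in\W$ gives $R(D_{w_0}p,\dots,D_{w_N}p)=0$.
\end{proof}

Applying the lemma to ODE-RNNs and to their embeddings \eqref{emb}, we obtain
\begin{equation}\label{lower}
\rk p\le n_0(p),\qquad\tau_k(p)\le Kn_k(p)+1 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}: maps of finite rank}

From now on, $1\le r=\rk p<\infty$. Let $\mathcal D$ be the $\Q$-vector space of derivations of $\Q$ spanned by the $D_\alpha$ and their iterated brackets.

\begin{lemma}\label{lem:prefix}
We have $\dim_\Q\mathcal D\le r$. Moreover, there is a word $\gamma$ such that $q(\gamma[\cdot]u)\not\equiv0$ for all nonzero $q\in\Ao$ and all $u\in\W$.
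\end{lemma}

\begin{proof}
By (R2), there are a word $\gamma$, a point $\bt^0$ and $\psi\in\Ao^r$ such that $\psi(\gamma[\cdot])$ is a submersion at $\bt^0$. Let $q\in\Ao$ and $u\in\W$, and put $F(v)=q(vu)$. For any word $a$, view $F$ and $\psi$ as functions of $(\bt,\bs)$ through $\gamma[\bt]a[\bs]$. By (R1) and analytic continuation, $dF\wedge d\psi_1\wedge\dots\wedge d\psi_r=0$ near $(\bt^0,0)$. Hence, near that point,
\begin{equation}\label{germ}
F(\gamma[\bt]a[\bs])=\hat F\big(\psi(\gamma[\bt]a[\bs])\big)
\end{equation}
for an analytic germ $\hat F$ in $r$ variables. Setting $\bs=0$ shows that $\hat F$ is determined by $F(\gamma[\cdot])$.

Suppose that $F(\gamma[\cdot])\equiv0$. Then $\hat F=0$, so the left side of \eqref{germ} vanishes identically. Setting $\bt=0$ gives $q(vu)=0$ for all $v$. If $u=\alpha[t]u'$, the analytic function $s\mapsto q(v\,\alpha[s]u')$ vanishes for $s\ge t$, hence also at $s=0$. By induction on the number of pieces of $u$, we get $q=0$. This proves the second claim.

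Taking $u$ empty, we obtain an injective homomorphism $q\mapsto\hat q$. Differentiating \eqref{germ} gives
\[
\widehat{D_\alpha q}=\sum_{i=1}^r\widehat{D_\alpha\psi_i}\,\frac{\partial\hat q}{\partial\psi_i}.
\]
So the $D_\alpha$ and their brackets act as vector fields in $r$ variables. Therefore $\det(X_iq_j)_{i,j=0}^r=0$ for any such operators $X_i$ and any $q_j\in\Ao$, which proves the first claim.
\end{proof}

The next lemma describes $\Q$ by a finite polynomial system of partial differential equations. Its main step is Kolchin's normalization argument \cite[Ch.~II]{Kol}, which we include. The integer $\kappa$ is his differential type.

\begin{lemma}\label{lem:pde}
There are commuting derivations $\partial_1,\dots,\partial_{r'}$ of $\Q$, an integer $0\le\kappa\le r'\le r$, and finitely many $\eta_i\in\Q$ with the following properties. Here $\partial^\mu=\partial_1^{\mu_1}\cdots\partial_\kappa^{\mu_\kappa}$ for $\mu\in\N^\kappa$.
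\begin{enumerate}
\item $D_\alpha=\sum_jf_{\alpha j}\partial_j$, where the $f_{\alpha j}$, as well as $p$, are among the $\eta_i$.
\item Each $\partial_j\eta_i$ is a real polynomial $\Phi_{ij}$ in the elements $\partial^\mu\eta_l$.
\item All $\partial^\mu\eta_i$ lie in $\Ao[1/\Delta]$ for a single nonzero $\Delta\in\Ao$.
\item $\tau_k(p)\ge c(k+1)^\kappa$ for some $c>0$ and all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a basis $X_1,\dots,X_{r'}$ of $\mathcal D$ among the $D_\alpha$ and their brackets, and choose $x_j\in\Q$ with $\det(X_ix_j)\neq0$. Let $(\partial_i)$ be the basis of $\mathcal D$ with $\partial_ix_j=\delta_{ij}$. The commutators $[\partial_i,\partial_l]$ lie in $\mathcal D$ and annihilate all $x_j$, so they vanish. The field $\Q$ is generated by $p$, the coefficients of the $D_\alpha$ in this basis, and their derivatives.

Let $\kappa$ be the least integer such that, after a real linear change of the $\partial_j$, the field $\Q$ is generated by the $\partial^\mu\eta_i$, $\mu\in\N^\kappa$, for some finite family $(\eta_i)$. We claim that, for some $i$, the elements $\partial^\mu\eta_i$ are algebraically independent. For $\kappa=0$ this holds because $\tau_0(p)=1$.

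Let $\kappa\ge1$, and suppose the claim is false. For each $i$, choose a polynomial relation $R_i$ among the $\partial^\mu\eta_i$, of least order $s_i$ and then of least degree. Let $R_{i,\mu}\in\Q$ be the value of its partial derivative with respect to $\partial^\mu\eta_i$. By minimality, the form $\sum_{|\mu|=s_i}R_{i,\mu}\xi^\mu$ is nonzero. Some nonzero $\xi\in\R^\kappa$ is a zero of none of these forms. After a linear change of $\partial_1,\dots,\partial_\kappa$, we may thus assume that $R_{i,(0,\dots,0,s_i)}\ne0$ for all $i$.

Let $\Q'$ be the field generated by the $\partial_\kappa^l\eta_i$, $l\le s_i$, and their derivatives with respect to $\partial_1,\dots,\partial_{\kappa-1}$. Applying $\partial_\kappa$ to the relation $R_i$ shows that $\partial_\kappa^{s_i+1}\eta_i\in\Q'$. Hence $\Q'$ is stable under $\partial_\kappa$ and equals $\Q$. This contradicts the minimality of $\kappa$ and proves the claim.

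Add $p$ and the $f_{\alpha j}$ to the family, which gives (1). Write all $\partial_j\eta_i$ over a common denominator $Q\in\R[\partial^\mu\eta_l]$, and add $\eta_0=1/Q$. The ring generated by the $\partial^\mu\eta_l$, now including $l=0$, contains $\partial_j\partial^\mu\eta_i=\partial^\mu\partial_j\eta_i$ for $i\neq0$. It therefore contains $\partial_j\eta_0=-\eta_0^2\partial_jQ$. This gives (2).

For (3), let $\Delta$ be a common denominator of the $\eta_i$ and of the coefficients of the $\partial_j$ in the basis $(X_i)$. The ring $\Ao[1/\Delta]$ is then stable under the $\partial_j$.

Finally, since $D_\alpha\Q_k\subset\Q_{k+1}$, there is $M$ such that $\eta_i\in\Q_M$ and $\partial_j\Q_k\subset\Q_{k+M}$ for all $i,j,k$. The claim gives $\tau_{M(k+1)}(p)\ge\binom{k+\kappa}{\kappa}$. Since $\tau_k(p)\ge1$ is nondecreasing, (4) follows.
\end{proof}

The denominator $\Delta$ may vanish along an input, even at time $0$. We avoid its zeros by first applying the word $\gamma$ of Lemma~\ref{lem:prefix} for small \emph{complex} times. Let $L$ be the length of $\gamma$. For $q\in\mathcal A$, the function $\zeta\mapsto q(\gamma[\zeta]u)$ extends holomorphically to a ball about $0\in\C^L$, and the ball can be chosen uniformly for $u\in\W_\ell$. Denote the extension by $q^\zeta(u)$.

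Fix $\ell$ and finitely many elements $q$. For small $\zeta$, analytic continuation shows that $q\mapsto q^\zeta$ preserves the polynomial relations among them on $\W_\ell$, and that
\begin{equation}\label{shift}
\frac d{dt}\,q^\zeta(u_{|t})=(D_{u(t)}q)^\zeta(u_{|t})
\end{equation}
between switching times. Also, $q^\zeta\to q$ uniformly on $\W_\ell$ as $\zeta\to0$.

\begin{lemma}\label{lem:avoid}
There are sequences $\zeta_j\to0$ in $\C^L$ and $\delta_j>0$ such that every $u\in\W$ satisfies $\min_t|\Delta^{\zeta_j}(u_{|t})|\ge\delta_j$ for all large $j$.
\end{lemma}

\begin{proof}
Put $\eps_i=2^{-j^i}$, so that $\eps_{i+1}=\eps_i^{\,j}$, and let $\mathbf e_N=(\eps_1,\dots,\eps_N)$. We claim that every compact subanalytic $Z\subset\R^N$ of dimension less than $N$ satisfies
\begin{equation}\label{far}
\dist(\mathbf e_N,Z)\ge\eps_N/2\quad\text{for all large }j.
\end{equation}
For $N=1$, the set $Z$ is finite and the claim is clear. For $N>1$, let $Z^*$ be the closure of $Z\cap\{x_N\ne0\}$, and let $Z'=Z^*\cap\{x_N=0\}$. Then $\dim Z'<N-1$, and (F3) gives
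\[
|x_N|\ge c\min\{1,\dist(x,Z')\}^M\quad\text{on }Z^*.
\]
Let $j$ be large, and suppose that $x\in Z$ satisfies $|x-\mathbf e_N|<\eps_N/2$. Then $0<x_N<2\eps_N$. The induction hypothesis for $Z'$ gives $\dist(x,Z')\ge\eps_{N-1}/4$. Hence $2\eps_{N-1}^{\,j}\ge c(\eps_{N-1}/4)^M$, which is false for large $j$. This proves \eqref{far}.

Identify $\C^L$ with $\R^{2L}$, and take $\zeta_j=\mathbf e_{2L}$ and $\delta_j=\eps_{2L+1}$. For fixed $u$, the function $\varphi(\zeta)=\min_t|\Delta^\zeta(u_{|t})|$ is continuous and subanalytic on a small closed ball. By Lemma~\ref{lem:prefix}, for each $t$ the holomorphic function $\zeta\mapsto\Delta^\zeta(u_{|t})$ is not identically zero. Its zero set thus has real dimension at most $2L-2$. Since $t$ is a single real parameter, the zero set of $\varphi$ has dimension at most $2L-1$. By (F3) and \eqref{far}, we get $\varphi(\zeta_j)\ge c'(\eps_{2L}/2)^{M'}\ge\delta_j$ for large $j$.
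\end{proof}

The last lemma provides the systems to which Theorem~\ref{thm:lip} will be applied. The projection in its proof is the bi-Lipschitz form of Whitney's argument, as in \cite{BFJ}.

\begin{lemma}\label{lem:real}
Fix $\ell$ and a finite set $\mathcal B\subset\Ao$. For every sufficiently small $\zeta$, there is a system with Lipschitz vector fields on $\R^{4r+1}$ such that, on $\W_\ell$, each $q^\zeta(u)$ with $q\in\mathcal B$ is a Lipschitz function of the state reached by $u$. For $\zeta=0$, dimension $2r+1$ suffices.
\end{lemma}

\begin{proof}
Let $a$ be the word that lists all the letters $\ell$ times over, and let $I=[0,\ell]^{K\ell}$. Then $\W_\ell\subset a[I]$. Consider the germs along $\{0\}\times I\times I$ of the functions
\[
q(\gamma[\zeta]a[\bt])-q(\gamma[\zeta]a[\bt']),\qquad q\in\Ao.
\]
By (F2), the ideal they generate is generated by the germs attached to a finite tuple $\psi=(\psi_1,\dots,\psi_N)$. Express in these generators the germs attached to the elements of $\mathcal B$ and to the $D_\alpha\psi_i$. These finitely many identities persist for small complex $\zeta$. So, for these elements $q$ and some $M$,
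\begin{equation}\label{lip}
|q^\zeta(u)-q^\zeta(u')|\le M|\psi^\zeta(u)-\psi^\zeta(u')|,\qquad u,u'\in a[I].
\end{equation}

By (R1), the minors of order $r+1$ of the Jacobian of $\bt\mapsto\psi^\zeta(a[\bt])$ vanish for positive real $\zeta$, and hence for all small $\zeta$. The compact subanalytic set $S=\psi^\zeta(a[I])\subset\C^N$ therefore has real dimension at most $s$, where $s=2r$ in general and $s=r$ for $\zeta=0$.

The closure of the set of unit secant vectors of $S$ has dimension at most $2s$. A generic real linear map $\pi:\C^N\to\R^{2s+1}$ annihilates none of its elements, so $\pi$ is bi-Lipschitz on $S$. Put $z(u)=\pi\psi^\zeta(u)$. By \eqref{lip}, the $q^\zeta$ and the $\pi(D_\alpha\psi)^\zeta$ are Lipschitz functions of $z$. Extend them to Lipschitz functions on $\R^{2s+1}$, and use the latter as vector fields. By \eqref{shift} and uniqueness of solutions, $z(u)$ is the state reached by $u$.
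\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: upper bounds}\label{sec:upper}

Apply Lemma~\ref{lem:real} with $\zeta=0$ and $\mathcal B=\{p\}$, and then Theorem~\ref{thm:lip}(a). For each $j$, this gives an ODE-RNN of width at most $2r+20$ that approximates $p$ within $1/j$ on $\W_j$. Together with \eqref{lower}, which also covers $r=\infty$, this proves the second statement.

Now fix $k<\infty$, $\ell$, $\eps>0$ and $\delta>0$. Let $\zeta$ be sufficiently small in terms of $k,\ell,\eps$, and put
\[
\V=\{u\in\W_\ell:\ \min_t|\Delta^\zeta(u_{|t})|\ge\delta\}.
\]
This set is closed under truncation, and we assume that it is not empty. Below, the constants in $O(\cdot)$ depend only on $p$, $U$ and $\sigma$.

\emph{Step 1: a truncated system.} Let $s\ge1$ bound the orders of the derivatives that occur in the polynomials $\Phi_{ij}$ of Lemma~\ref{lem:pde}. Introduce complex variables $Y_{i,\mu}$, $|\mu|\le sk+s$, which stand for the $\partial^\mu\eta_i$. Write $Y_p$ and $Y_{\alpha j}$ for the variables that stand for $p$ and $f_{\alpha j}$. Let $\Phi^{(\mu)}_{ij}$ be the polynomial obtained by applying $\partial^\mu$ formally to $\Phi_{ij}$. Consider
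\begin{equation}\label{trunc}
\dot Y_{i,\mu}=\sum_jY_{uj}\,\Phi_{ij}^{(\mu)}(Y),\qquad|\mu|\le sk.
\end{equation}
The variables with $|\mu|>sk$ have no equation, and we call them \emph{external}. There are $O((k+1)^\kappa)$ variables in total.

Extend the shift to fractions by $(q/\Delta^M)^\zeta=q^\zeta/(\Delta^\zeta)^M$. By Lemma~\ref{lem:pde} and \eqref{shift}, the functions
\begin{equation}\label{exact}
Y_{i,\mu}=(\partial^\mu\eta_i)^\zeta
\end{equation}
are bounded on $\V$ and solve \eqref{trunc} along every input in $\V$.

Take $\re Y_p$ as the output. Each differentiation along \eqref{trunc} raises the order by at most $s$. So, for $|w|\le k$, the Lie derivative of the output along $w$ is a polynomial in the real and imaginary parts of the non-external variables. On the solution \eqref{exact} its value is $\re(D_wp)^\zeta$, which is within $\eps/2$ of $D_wp$ because $\zeta$ is small.

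\emph{Step 2: the cost of \eqref{trunc}.} Put $\mathbf Y_l(x)=\sum_\mu Y_{l,\mu}x^\mu/\mu!$ for $x\in\R^\kappa$. Let $H_{ij}(x)$ be the result of substituting $\partial_x^\mu\mathbf Y_l(x)$ for $\partial^\mu\eta_l$ in $\Phi_{ij}$. Then $H_{ij}$ is a polynomial in $x$ of degree $O(k+1)$, and
\[
\Phi^{(\mu)}_{ij}(Y)=\partial_x^\mu H_{ij}(0)\qquad\text{for }|\mu|\le sk.
\]
Apply Lagrange interpolation on a grid of $O((k+1)^\kappa)$ points. It shows that every right-hand side in \eqref{trunc} is a linear combination, with constant coefficients, of the quantities $\sum_jY_{uj}H_{ij}(x)$ with $x$ in the grid. Each of these is a polynomial of bounded degree, with coefficients depending on the letter, in a bounded number of linear forms in $Y$. By Lemma~\ref{lem:cost}(1), the right-hand side of \eqref{trunc} has cost $O((k+1)^\kappa)$.

\emph{Step 3: closing the system.} Apply Lemma~\ref{lem:real} to $\Delta$ and the numerators of the external functions in \eqref{exact}. Since $|\Delta^\zeta|\ge\delta$ on $\V$, the real and imaginary parts of these functions are, on $\V$, Lipschitz outputs of a system of dimension $4r+1$. By Theorem~\ref{thm:lip}(a), each can be approximated uniformly on $\V$ by an ODE-RNN of width at most $4r+20$.

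Feed the outputs of these networks into \eqref{trunc}, and use the initial values of \eqref{exact}. The resulting system has cost $O((k+1)^\kappa)$. By Gronwall's inequality, if the networks are accurate enough, then $\V$ is admissible and the solution stays as close to \eqref{exact} as we wish. By Step 1 and Lemma~\ref{lem:cost}(3), there is an ODE-RNN of width $O((k+1)^\kappa)$ whose i-o map $q_1$ satisfies
\[
|D_wq_1-D_wp|\le\eps\quad\text{on }\V,\qquad|w|\le k.
\]

\emph{Step 4: the remaining inputs.} By the second statement of the theorem, some ODE-RNN of width at most $2r+20$ has an i-o map $q_0$ with $|q_0-p|\le\eps$ on all of $\W_\ell$. We correct $q_0$ by a clipped version of $h=q_1-q_0$. Put
\[
q_2=q_0+\phi(h),\qquad\phi(x)=\int_0^x\frac{d\xi}{1+\exp(\Lambda(\xi^2-9\eps^2))}.
\]
As $\Lambda\to\infty$, we have $\sup|\phi|\to3\eps$, and $\phi$ tends to the identity with all derivatives on $[-2\eps,2\eps]$. On $\V$ we have $|h|\le2\eps$, and each $D_wh$ is bounded. So, for large $\Lambda$,
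\[
|q_2-p|\le5\eps\ \text{ on }\W_\ell,\qquad|D_wq_2-D_wp|\le2\eps\ \text{ on }\V\quad(|w|\le k).
\]

Replace the networks for $q_0$ and $q_1$ by their embeddings \eqref{emb}. For each letter, $\dot q_0$ and $\dot h$ are then linear in the variables $S_{i,\alpha}$. With $\chi=\phi'(h)$, we have
\[
\dot\chi=-2\Lambda h\chi(1-\chi)\dot h,\qquad\dot q_2=\dot q_0+\chi\dot h .
\]
So $q_2$ is realized by a system of $O((k+1)^\kappa)$ equations, each of which is polynomial of bounded degree in a bounded number of linear forms. The set $\W_\ell$ is admissible for it. By Lemma~\ref{lem:cost}(1) and (3), some ODE-RNN of width $O((k+1)^\kappa)$ has an i-o map $q_3$ with
\begin{equation}\label{final}
|q_3-p|\le6\eps\ \text{ on }\W_\ell,\qquad|D_wq_3-D_wp|\le3\eps\ \text{ on }\V\quad(|w|\le k).
\end{equation}

\emph{Step 5: conclusion.} At stage $j$, take $\ell=j$ and $\eps=1/j$. For $(\zeta,\delta)$, take a term of the sequence of Lemma~\ref{lem:avoid} whose index is at least $j$ and large enough for the construction above. Every input belongs to $\V$ at all late stages. By \eqref{final}, the resulting maps converge to $p$ to order $k$. Hence $n_k(p)=O((k+1)^\kappa)$. Together with \eqref{lower} and Lemma~\ref{lem:pde}(4), this proves the third statement.

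If $\trdeg\Ao<\infty$, then $r<\infty$, and $\kappa=0$ by Lemma~\ref{lem:pde}(4). The width in \eqref{final} is then bounded independently of $k$. Taking $k=j$ at stage $j$ gives $n_\infty(p)<\infty$. Conversely, \eqref{lower} gives $\trdeg\Ao\le Kn_\infty(p)+1$. This proves the first statement. \qed

\subsection{Proofs of Corollaries \ref{cor:lstm} and \ref{cor:one}}\label{sec:cor}

For ODE-LSTMs, the lower bounds follow from Lemma~\ref{lem:lower}, applied to the state space $\R^{2n}$ and to the embedding of dimension $(4K+3)n$. For the upper bounds, we show that every ODE-RNN with activation $\sigma_4$ is realized by an ODE-LSTM of the same width.

Choose $x_*\ne0$ with $\sigma_5(x_*)\ne0$. Set the weights and biases of $g^1,g^2,g^3$ to zero, and take $\mathfrak U^0=\lambda I$, where
\[
(\lambda+\sigma_2(0))x_*+\sigma_3(0)\sigma_1(0)=0 .
\]
Then $x\equiv(x_*,\dots,x_*)$ solves the first equation. With $\mathfrak U^4=A/\sigma_5(x_*)$, $\mathfrak W^4=B$ and $b^4=0$, the second becomes $\dot z=\vec\sigma_4(Az+Bu)$. This proves Corollary~\ref{cor:lstm}.

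Let $K=1$. Constant functions are realized exactly, as in Lemma~\ref{lem:cost}(3). Differentiating a minimal equation shows that a differentially algebraic function satisfies \eqref{cond}. Any other function has $\tau_k(y)=k+1$. So the equivalence in Corollary~\ref{cor:one} follows from Theorem~\ref{thm:main}, and the bound $n_k(y)\ge k$ follows from \eqref{lower}.

On a compact interval, $y^{(k)}$ is a Lipschitz output of $\dot z=1$. By Theorem~\ref{thm:lip}(a), it is a uniform limit of outputs of width at most $20$. Append a chain of $k$ integrators, initialized at $y^{(k-1)}(0),\dots,y(0)$. The outputs of the resulting systems converge to $y$ in $C^k$, and their cost is at most $k+20$. Lemma~\ref{lem:cost}(3) gives $n_k(y)\le k+22$. \qed

\section{Examples}

\begin{example}\label{ex:sinc}
We first give a limit of networks that has no polynomial realization. The function $y(t)=\sin(t)/t$ is differentially algebraic, so $n_\infty(y)<\infty$. Suppose that a polynomial system realized $y$. The numbers $y^{(2k)}(0)=(-1)^k/(2k+1)$ would lie in the ring generated by its coefficients and its initial state. This is impossible, by the standard fact that only finitely many primes are invertible in a finitely generated subring of $\R$. By \cite{GDHP}, no ODE-RNN or ODE-LSTM realizes $y$ either.
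\end{example}

\begin{example}
The function $y(t)=\Gamma(1+t)$ separates the two classes of limits. It has rank one, and by H\"older's theorem \cite{Hol} it is not differentially algebraic. Networks of width $20$ approximate it uniformly on compact intervals. Approximating it in $C^k$ takes between $k$ and $k+22$ neurons.
\end{example}

\begin{example}
Every exponent occurs, and it can be smaller than the rank. Let $X_i(u)$ be the total time that $u$ spends on the $i$-th letter, and let $p=\varphi(X_1,\dots,X_K)$ with $\varphi$ analytic. The $D_\alpha$ act as the partial derivatives of $\varphi$. For $\varphi=\Gamma(1+X_1)+\Gamma(1+X_2)$, the rank is $2$ and $k\le\tau_k(p)\le2k+1$, so $n_k(p)\asymp k+1$.

Now let $1\le\kappa\le K$, and let $\varphi$ be a real entire function of $X_1,\dots,X_\kappa$ whose $k$-jets at the points of $\N^\kappa$ are dense in the space of $k$-jets, for every $k$. Such functions exist because finite jets of an entire function can be prescribed on a discrete set. Then $\tau_k(p)=\binom{k+\kappa}{\kappa}$, and $n_k(p)\asymp(k+1)^\kappa$.
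\end{example}

\begin{example}
Finally, we give a linear map that cannot be approximated at bounded width. Let $U=\{0,1\}$ and
\[
p(u)=\int_0^{T_u}\frac{u(s)}{1+T_u-s}\,ds .
\]
Take the word $a=1010\cdots$ of length $l$, and use the coordinates $\theta_i=t_i+\dots+t_l$. The Jacobian of the functions $p(a[\bt]\,0[j])$, $1\le j\le l$, has entries $(-1)^{i+1}/(1+j+\theta_i)$. Up to signs, this is an invertible Cauchy matrix. Hence $\rk p=\infty$, and $p$ is not a uniform limit of ODE-RNNs or ODE-LSTMs of bounded width.
\end{example}

\section{Conclusions and perspectives}

The necessary condition obtained from the polynomial embedding characterizes the limits, with all derivatives, of recurrent neural ODEs of bounded width. The rank plays the same role for uniform limits. For maps of finite rank, the transcendence degree of the first $k$ derivatives gives the number of neurons needed to approximate them, up to a constant factor.

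Three questions remain open. For $K\ge2$, we obtain convergence of the derivatives along every input, but we do not know whether it can be made uniform on $\W_\ell$ with the same order of width. We also do not know whether the factor $2$ in the bound $2r+20$ is needed. Lastly, the constructions use very large and finely tuned weights, and the trade-off between width and precision of the weights is still to be determined.

\end{document}
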